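# The Price of Subcompositional Coherence in Robust Shape Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** An analysis of compositional data is subcompositionally coherent if discarding some parts does not change its conclusions about the others. We determine what this principle costs when a shape matrix is estimated from $n$ compositions with $p\ge6$ parts, where $\log p\le n$ and the log-basis is a Gaussian scale mixture. We consider positive semidefinite estimators that are invariant to rescaling, perturbation and the order of the samples. For coherent estimators defined for every number of parts, we find the entrywise minimax risk, up to constants, for every radial law. A matrix of circular variances attains it. For a fixed radial law and $\log p=o(n)$, the Gaussian rate $\sqrt{\log p/n}$ is attainable exactly when the fourth moment is finite. Under $t_\nu$ tails the rate is $(\log p/n)^{1-2/\nu}$ for $2<\nu<4$, and consistency is impossible for $\nu<2$. These two conclusions persist when coherence is required only within the $p$ observed parts, and only up to a small multiple of the rate. Dropping either coherence or positive semidefiniteness restores the Gaussian rate for all radial laws.

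*Key words and phrases:* Compositional data, elliptical distribution, minimax rate, negative definite function, shape matrix, subcompositional coherence.

## 1. Introduction

The list of parts in a compositional data set is seldom canonical. In a microbiome study, rare taxa are screened out, unclassified reads are set aside, and two laboratories may retain different genera from the same samples. Aitchison (1986) therefore asked that conclusions about a set of parts should not depend on which other parts are included. This principle of subcompositional coherence is a main reason for working with log-ratios.

The sample covariance matrix of log-ratios is coherent and positive semidefinite, and it is the input to the thresholding procedure of Cao et al. (2019). It is, however, sensitive to heavy tails. The HeavyCOAT procedure of Li et al. (2023) models the log-basis as elliptical and uses instead a regularized form of Tyler's M-estimator (Tyler, 1987; Goes et al., 2020). It estimates a shape sub-matrix after unwanted taxa have been dropped. The population shape of the remaining log-ratios does not depend on the dropped taxa, but Tyler's weights do. Applying a robust scale to each log-ratio separately, in the spirit of Gnanadesikan and Kettenring (1972), restores coherence but loses positive semidefiniteness. This raises the question studied here: *how accurately can a shape matrix be estimated under heavy tails if the estimator must be both coherent and positive semidefinite?*

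The closest result we know is due to Virta (2018), who was motivated by Nordhausen and Tyler (2015). He showed that, under a continuity condition, the covariance matrix is the only scatter functional that is equivariant under all affine maps, including singular ones. That theorem concerns population functionals with finite second moments and gives no rates. Its revised version notes that the argument does not apply to shape functionals, which are equivariant only up to a factor. Coherence is a much weaker requirement, since it involves only the deletion and relabeling of parts. Greenacre (2011) proposed measuring the incoherence of a method instead of demanding exact coherence. To our knowledge, no bound on estimation error has been derived from either exact or approximate coherence.

Our first contribution is a formula for the minimax risk, up to constants. It covers invariant, positive semidefinite, coherent estimators defined for every number of parts, and it holds for every Gaussian scale mixture. The lower bound assumes no continuity, no equivariance under powering and no moments. It applies even when the radial law is known.

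Our second contribution is an inequality between risk and incoherence for estimators defined only on the observed parts and their subcompositions. It is sharp for multivariate $t_\nu$ log-bases with $\nu\ne4$. For $\nu<4$ and $n\le p^2$, it also identifies the order of the incoherence needed to regain the Gaussian rate.

Section 2 describes the model and the class of estimators. Section 3 constructs the optimal procedures, and Section 4 states the main results. Section 5 works out the multivariate $t$ case, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Problem Setting

The latent log-basis vectors are
$$\mathbf Y_t=\mu+u_t\Sigma^{1/2}\xi_t\in\mathbb R^p,\qquad t=1,\dots,n,$$
where $\xi_t\sim\mathcal N(0,\mathbf I_p)$, the radii $u_t$ are nonzero, and all these variables are independent. The radii may have different laws and may be deterministic. This is the Gaussian scale mixture form of the elliptical model, used in the simulations of Li et al. (2023). We observe the $n\times p$ matrix $\mathbb X$ with entries $X_{ti}=e^{Y_{ti}}/\sum_je^{Y_{tj}}$. Throughout,
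$$V_t=u_t^2,\qquad p\ge6,\qquad k=\log p\le n .$$

Let $A=\mathbf I_p-\mathbf 1\mathbf 1^\top/p$. The centered log-ratios have shape matrix $\Gamma=A\Sigma A$. An equivalent parameter is the variation matrix $T$, with $T_{ij}=\sigma_{ii}+\sigma_{jj}-2\sigma_{ij}$, because
$$\Gamma=-\tfrac12ATA,\qquad T_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}.\tag{2.1}$$
For a fixed $M\ge2$, the parameter space is
$$U(M)=\{\Sigma\succ0:\ 1/M\le T_{ij}\le M\text{ for all }i\ne j\}.$$

A shape is defined only up to a factor. We therefore compare matrices with nonnegative entries through the pseudometric
$$d(S,S')=\inf\{r\ge0:\ e^{-r}S_{ij}\le cS'_{ij}\le e^{r}S_{ij}\text{ for some }c>0\text{ and all }i\ne j\},$$
which is infinite if their off-diagonal zero patterns differ. The risk of an estimator is
$$R(\hat T)=\sup_{\mu\in\mathbb R^p,\ \Sigma\in U(M)}\big[E\min\{d(\hat T,T),1\}^2\big]^{1/2}.$$
Put $\hat\Gamma=-A\hat TA/2$. By (2.1), the loss $\min\{d(\hat T,T),1\}$ is equivalent to $\inf_{c>0}\|c\hat\Gamma-\Gamma\|_{\max}$, up to constants depending on $M$. This is the entrywise error on which the analysis of thresholding rests.

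### 2.2 Coherent Rules

Let $P\in\{p,p+1,\dots,\infty\}$. A *rule of order $P$* consists of one Borel map $\hat T$ for each finite $q$ with $2\le q\le P$. The map sends positive $n\times q$ matrices to symmetric $q\times q$ matrices with nonnegative entries and zero diagonal. We consider three conditions, each imposed for all data matrices.

**(C1) Invariance.** If $\mathbb X'$ is obtained from $\mathbb X$ by multiplying rows or columns by positive constants, or by permuting rows, then $d\{\hat T(\mathbb X'),\hat T(\mathbb X)\}=0$.

**(C2) Positive semidefiniteness.** The matrix $\hat\Gamma$ is positive semidefinite. Equivalently, $\hat T(\mathbb X)$ is a matrix of squared Euclidean distances.

**(C3) $\eta$-coherence.** For every sequence $I$ of at least two distinct column indices,
$$d\{\hat T(\mathbb X_I),\hat T(\mathbb X)_{I,I}\}\le\eta .$$

Condition (C1) says that sample totals, taxon-specific efficiencies and the order of the samples are irrelevant. Condition (C3) with $\eta=0$ is Aitchison's principle for a quantity defined up to a factor. It includes equivariance under relabeling of the parts.

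Let $R^*(P,\eta)$ be the infimum of $R(\hat T)$ over rules of order $P$ satisfying (C1)–(C3). The rule may depend on $n$, $p$, $M$ and the laws of the radii. The case $P=\infty$ treats the observed composition as a subcomposition of arbitrarily large ones. The case $P=p$ involves only the observed parts.

### 2.3 A Motivating Example

Let $\log W$ and $\log W'$ be independent standard Cauchy variables, and consider the composition proportional to $(1,W,WW',W')$. Every log-ratio is Cauchy. Its median absolute value is $1$ for the four cyclically adjacent pairs and $2$ for the other two pairs. No Euclidean quadrilateral has four sides of length $1$ and two diagonals of length $2$. Hence the matrix of squared robust scales violates (C2), even at the population level.

This composition is not log-elliptical, but a coherent rule cannot tell, because it sees one log-ratio at a time (Lemma 1 in the Supplementary Materials). In this way (C2) and (C3) restrict the accuracy of a rule inside the elliptical model.

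## 3. Methodology

Our estimators use the double log-ratios
$$L^{ij}_{tt'}=\log\frac{X_{ti}X_{t'j}}{X_{tj}X_{t'i}}.$$
Given the radii, $L^{ij}_{tt'}\sim\mathcal N\{0,(V_t+V_{t'})T_{ij}\}$. We write $\operatorname{ave}$ for the average over pairs $t<t'$.

### 3.1 Coherent Estimation Step

For a frequency $\omega>0$, define the circular variation matrix
$$\hat T^\omega_{ij}=\operatorname{ave}\{1-\cos(\omega L^{ij}_{tt'})\}
=\frac n{n-1}\Big\{1-\Big|\frac1n\sum_{t=1}^n\Big(\frac{X_{ti}}{X_{tj}}\Big)^{\mathrm i\omega}\Big|^2\Big\}.\tag{3.1}$$
It satisfies (C1), and (C3) with $\eta=0$. It also satisfies (C2), because $1-\cos(\alpha_i-\alpha_j)=|e^{\mathrm i\alpha_i}-e^{\mathrm i\alpha_j}|^2/2$. Empirical characteristic functions were used for covariance estimation by Belomestny et al. (2019). Bounded transformations were used to preserve positive semidefiniteness by Raymaekers and Rousseeuw (2021).

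### 3.2 Correction Step

The geometric mean, a familiar scale estimator for stable laws (Li, 2008), gives a second coherent rule:
$$\hat T^G_{ij}=\exp\big\{\operatorname{ave}\,\log (L^{ij}_{tt'})^2\big\}.\tag{3.2}$$
Here the radii contribute only a factor common to all entries. This rule need not satisfy (C2), so we project it. For each $q$, fix a dense sequence of $q\times q$ squared Euclidean distance matrices with positive off-diagonal entries. Let $\tilde T$ be the first member whose $d$-distance to $\hat T^G$ is at most the infimum plus $n^{-1/2}$.

The projection need not be coherent. Algorithm 1 accepts it only when it stays close to a coherent rule.

**Algorithm 1** (with inputs $\omega$, $\lambda>0$ and $\eta$).

- **Step 1.** Compute $\hat T^\omega$ and add $\lambda$ to its off-diagonal entries. Call the result $S$.
- **Step 2.** Compute $\hat T^G$ and its projection $\tilde T$.
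- **Step 3.** Return $\tilde T$ if $d(\tilde T,S)\le\eta/2$, and return $S$ otherwise.

The output satisfies (C1) and (C2). It is always within $\eta/2$ of the exactly coherent rule $S$, so it also satisfies (C3).

## 4. Theoretical Properties

For $s>0$, let
$$a(s)=\sum_{t=1}^nE\min(sV_t,1),\qquad b(s)=\sum_{t=1}^nE\min(sV_t,1)^2,\qquad b_0(s)=\sum_{t=1}^n\Pr(sV_t>1),$$
and define
$$\Delta=\inf_{s>0}\frac{k+b(s)}{a(s)},\qquad \Delta_0=\inf_{s>0}\frac{k+b_0(s)}{a(s)}.$$
These quantities satisfy
$$k/n\le\Delta_0\le\Delta\le2\min(1,\sqrt{\Delta_0}).\tag{4.1}$$
In Theorems 1–3, $c>0$ is an absolute constant and $C$ depends only on $M$. All three hold in the setting of Section 2.1, for arbitrary laws of the radii.

Theorem 1 gives the minimax risk under exact coherence.

**Theorem 1.** *We have*
$$c\Delta\le R^*(\infty,0)\le C\Delta .$$
*The upper bound is attained by (3.1) with $\omega^2=s$, for any $s$ such that $\{k+b(s)\}/a(s)\le2\Delta$.*

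The lower bound is proved at a single diagonal matrix $\Sigma$. Restricting $U(M)$ to sparse matrices therefore does not improve the rate.

Theorem 2 shows that the obstruction requires neither additional parts nor exact coherence.

**Theorem 2.** *For every $P\ge p$ and every $\eta\ge0$,*
$$R^*(P,\eta)+\eta\ \ge\ c\Big(\Delta_0+\sqrt{\frac{\log p}{n}}\Big).$$

Its proof uses (C2) only for compositions with at most six parts. Theorem 3 shows that the loss of accuracy is caused by imposing (C2) and (C3) together.

**Theorem 3.** *(i) The rule $\hat T^G$ satisfies (C1) and exact coherence, and $R(\hat T^G)\le C\sqrt{\log p/n}$.*

*(ii) The rule $\tilde T$ satisfies (C1) and (C2), and $R(\tilde T)\le C\sqrt{\log p/n}$.*

*(iii) If $n\le p^2$ and $\eta\ge C\Delta$, then $R^*(\infty,\eta)\le C\sqrt{\log p/n}$. This bound is attained by Algorithm 1 with suitable $\omega$ and $\lambda$.*

For a fixed radial law, these results give two exact criteria.

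**Corollary 1.** *Let the $V_t$ be copies of a fixed variable $V=u^2$, and let $\log p/n\to0$.*

*(i) For any sequence of orders $P\ge p$, we have $R^*(P,0)\to0$ if and only if*
$$\liminf_{x\to\infty}\frac{x\Pr(V>x)}{E\min(V,x)}=0.\tag{4.2}$$
*If (4.2) fails, then $R^*(P,\eta)+\eta$ is bounded away from zero.*

*(ii) We have $R^*(\infty,0)=O(\sqrt{\log p/n})$ if and only if $Eu^4<\infty$.*

Condition (4.2) is the classical criterion of Lévy (1937) for $u$, given a random sign, to lie in the domain of partial attraction of the normal law.

## 5. Application to Multivariate $t$ Log-Bases

**Corollary 2.** *Let the log-basis be multivariate $t_\nu$, and put $\varepsilon=\log p/n$. Up to constants depending on $\nu$ and $M$,*
$$R^*(\infty,0)\asymp r_\nu:=\begin{cases}
1,&0<\nu<2,\\
1/\log(e/\varepsilon),&\nu=2,\\
\varepsilon^{1-2/\nu},&2<\nu<4,\\
\sqrt{\varepsilon\log(e/\varepsilon)},&\nu=4,\\
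\sqrt\varepsilon,&\nu>4.\end{cases}$$
*If $\nu\ne4$, there is $c_\nu>0$ such that $R^*(P,\eta)\asymp r_\nu$ for all $P\ge p$ and $\eta\le c_\nu r_\nu$.*

For $2<\nu<4$, the exponent $1-2/\nu$ is the one for estimating a mean under a moment condition of order $\nu/2$ (Devroye et al., 2016). In this sense, coherence forfeits the advantage that the elliptical model offers under heavy tails.

For $\nu<4$ and $n\le p^2$, Corollary 2 and Theorem 3(iii) exhibit a transition at $\eta\asymp r_\nu$. Allowing incoherence up to a small multiple of $r_\nu$ does not improve the rate, while a large multiple restores the Gaussian rate. In the Cauchy case, every consistent rule satisfying (C1) and (C2) changes by a nonvanishing amount, on some data sets, when taxa are deleted or relabeled.

## 6. Conclusion

For Gaussian scale mixtures, coherence and positive semidefiniteness are each compatible with the Gaussian rate. Imposed together for every number of parts, they raise the minimax risk of invariant rules to order $\Delta$.

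The results have three limitations. First, they concern the identifiable shape $\Gamma$, which is the input to thresholding, and not the subsequent sparse estimate of $\Sigma$. Second, for finite $P$ the bounds of Theorems 1 and 2 need not match for every radial law; for $t_4$ they differ by the factor $\sqrt{\log(e/\varepsilon)}$. Third, the optimal frequency in (3.1) depends on the radial law, and choosing it from all the taxa would generally break coherence. We have not determined the additional cost of an unknown radial law.

## Supplementary Materials

Constants may change from line to line. They depend only on $M$ in Section A1 and are absolute in Sections A2–A6. Products and inequalities between vectors are coordinatewise. For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

### A1. Upper Bounds

*Proof of the upper bound in Theorem 1.* Put $s=\omega^2$, $\rho=s(V_t+V_{t'})/2$ and $m_t=\min(sV_t,1)$. Then
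$$(m_t+m_{t'})/2\le\min(\rho,1)\le m_t+m_{t'}.$$
Given the radii, the summand in (3.1) has mean $1-e^{-\rho T_{ij}}$ and second moment at most $C\min(\rho,1)^2$. Moreover,
$$|1-e^{-\rho T_{ij}}-T_{ij}\min(\rho,1)|\le C\min(\rho,1)^2.$$
With $\bar a=\operatorname{ave}E\min(\rho,1)\ge a(s)/n$, it follows that $|E\hat T^\omega_{ij}-\bar aT_{ij}|\le Cb(s)/n$.

Following Hoeffding (1963), write $\hat T^\omega_{ij}$ as an average, over all matchings of the samples into $n'=\lfloor n/2\rfloor$ pairs, of means of $n'$ independent terms. In each matching the terms lie in $[0,2]$ and their variances sum to at most $Cb(s)$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ and Jensen's inequality give
$$E\exp\{\pm n'(\hat T^\omega_{ij}-E\hat T^\omega_{ij})/2\}\le e^{Cb(s)}.$$
By a union bound, for all $x\ge0$,
$$\Pr\Big[\max_{i\ne j}|\hat T^\omega_{ij}-\bar aT_{ij}|>C_1\{k+b(s)+x\}/n\Big]\le e^{-x}.\tag{A.1}$$
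Since $\min\{d(\hat T^\omega,T),1\}\le C\max_{i\ne j}|\hat T^\omega_{ij}/(\bar aT_{ij})-1|$, integration gives $R(\hat T^\omega)\le C\{k+b(s)\}/a(s)$. ∎

*Proof of Theorem 3.* (i) We have
$$\log(\hat T^G_{ij}/T_{ij})=\operatorname{ave}\log(V_t+V_{t'})+\operatorname{ave}\log\zeta^{ij}_{tt'},$$
where the $\zeta^{ij}_{tt'}$ are $\chi^2_1$ variables that are independent within each matching. The first term does not depend on $(i,j)$, and $\log\chi_1^2$ is sub-exponential. The matching argument and Bernstein's bound show that
$$d(\hat T^G,T)\le C\{\sqrt{(k+x)/n}+(k+x)/n\}$$
with probability at least $1-e^{-x}$. Since $k\le n$, integration proves (i).

(ii) The matrix $T$ is a squared Euclidean distance matrix with positive off-diagonal entries. Hence $d(\tilde T,T)\le2d(\hat T^G,T)+n^{-1/2}$.

(iii) Choose $s=\omega^2$ as in Theorem 1, and let $\lambda=C_1\{3k+b(s)\}/n$. By (A.1), outside an event of probability at most $p^{-2}\le1/n$, we have $\bar aT_{ij}\le S_{ij}\le\bar aT_{ij}+2\lambda$ for all $i\ne j$. In that case $d(S,T)\le C_2\Delta$.

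Let $\eta\ge4C_2\Delta$. If $S$ is returned outside the exceptional event, then $d(\tilde T,T)>\eta/4\ge d(S,T)$. The squared risk of the output is therefore at most $R(\tilde T)^2+1/n$. ∎

### A2. Reduction to a Function of One Log-Ratio

Write $\alpha\approx\beta$ if $e^{-C\eta}\alpha\le\beta\le e^{C\eta}\alpha$. Write $\hat T(y_1,\dots,y_q)$ for $\hat T(\mathbb X)$, where $y_i\in\mathbb R^n$ is the $i$th column of $\log\mathbb X$.

**Lemma 1.** *Let a rule of order $P\ge6$ satisfy (C1)–(C3). There is an even, permutation invariant Borel function $\psi:\mathbb R^n\to[0,\infty)$ with $\psi(0)=0$ such that, for distinct $y_1,\dots,y_q$,*
$$d\big\{\hat T(y_1,\dots,y_q),(\psi(y_i-y_j))_{i,j}\big\}\le C\eta.\tag{A.2}$$
*Every finite set of at most $P$ points of $\mathbb R^n$ admits a map $\phi$ into a Euclidean space with*
$$\|\phi(x)-\phi(y)\|^2\approx\psi(x-y).\tag{A.3}$$

*Proof.* If the rule vanishes for $q=2$, it vanishes identically by (C3), and we take $\psi=0$. Otherwise fix $r,r'\in\mathbb R^n$ with $\hat T_{12}(r,r')>0$, and put
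$$D(x,y)=\hat T_{12}(x,y,r,r')/\hat T_{34}(x,y,r,r').$$
The denominator is positive by (C3).

For $q\le4$, let $S=\hat T(y_1,\dots,y_q,r,r')$. Condition (C3) gives $S_{ij}/S_{q+1,q+2}\approx D(y_i,y_j)$ for $i\ne j$. Hence $D(x,y)\approx D(y,x)$ and, by (C3) again,
$$d\big\{\hat T(y_1,\dots,y_q),(D(y_i,y_j))_{i,j}\big\}\le C\eta.\tag{A.4}$$
The distance $d$ is determined by comparing two entries at a time, and any two entries lie in a subcomposition with at most four parts. Thus (A.4) holds for every $q$.

Consider the group of maps $g(x)=\pi x+z$, where $\pi$ permutes coordinates and $z\in\mathbb R^n$. Applying (C1) and (A.4) to $(x,y,r,r')$ gives
$$D(gx,gy)\approx\chi(g)D(x,y),\qquad \chi(g)=D(gr,gr')/D(r,r')>0.$$
In particular, $\chi(gh)\approx\chi(g)\chi(h)$. If $g^l$ is the identity, then $|l\log\chi(g)|\le Cl\eta$, so $\chi(g)\approx1$.

This applies to permutations. It also applies to $x\mapsto\sigma x+z$ when $\sigma$ is the cyclic shift and $\sum_tz_t=0$, since the $n$th power of that map is the identity. Translations by multiples of $\mathbf 1$ have $\chi=1$, by the column invariance in (C1). Every $g$ is a product of three maps of these kinds, so $D(gx,gy)\approx D(x,y)$ for all $g$.

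For $x\ne0$, set $\psi(x)=\max_{\pi,\pm}D(\pm\pi x,0)$. Then $D(x,y)\approx\psi(x-y)$ for $x\ne y$, which proves (A.2). Condition (C2) now gives (A.3). ∎

### A3. Accuracy Forces Approximate Additivity

In this section the squared radii form a deterministic vector $v\in(0,\infty)^n$. Let $\delta$ be the root mean squared loss of a rule satisfying (C1)–(C3) at
$$\mu=0,\qquad\Sigma_*=\operatorname{diag}(1/2,\dots,1/2,1,1)\in U(M),$$
and put $\gamma=\delta+\eta$. For $w\in[0,\infty)^n$, let $G_w\sim\mathcal N(0,\operatorname{diag}w)$ and $N(w)=E\psi(G_w)$. The function $N$ is nonnegative and permutation invariant.

**Lemma 2.** *If $\gamma$ is below a small absolute constant, then $N$ is finite, and $\psi$ can be rescaled so that $N(v)=1$ and*

*(a) $|N(w)+N(w')-N(w+w')|\le C\gamma$ whenever $0\le w\le v$ and $0\le w'\le v$;*

*(b) $N(\theta v)\le C\gamma$ whenever $\theta\in[0,1]^n$ and $\sum_t\theta_t^2\le k$.*

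*Proof.* Since $\eta$ is small, (A.3) for three points gives
$$\psi(x+y)\le4\psi(x)+4\psi(y).\tag{A.5}$$

*Step 1: concentration.* Let $m=\lfloor p/2\rfloor-1$, so that $m\ge p^{1/4}$. Put $Z_j=\psi(y_{2j-1}-y_{2j})$ for $1\le j\le m$, and $Z_0=\psi(y_{p-1}-y_p)/2$. These variables are independent. Their means are $N(v)$ for $j\ge1$ and $N(2v)/2$ for $j=0$.

Let $\ell(x,y)=\min\{|\log(x/y)|,1\}$, with $\ell=1$ if $xy=0$. By (A.2), $\|\max_{i,j}\ell(Z_i,Z_j)\|_2\le C\gamma$. Conditioning on $Z_0$ yields a number $z$ with $\|\ell(Z_1,z)\|_2\le C\gamma<1$, so $z>0$. Rescale $\psi$ so that $z=1$. The triangle inequality gives $\|\max_j\ell(Z_j,1)\|_2\le C\gamma$.

Let $\alpha_j=\Pr(Z_j>4)$. By independence, $1-\exp(-\sum_j\alpha_j)\le C\gamma^2$. Hence $\sum_j\alpha_j\le C\gamma^2\le1/4$.

We control the tails by an argument in the style of Fernique (1970). Write $Z_j=f(g)$, where $g$ is standard normal in $\mathbb R^n$ and $f$ is even and satisfies (A.5). The set $H=\{f\le4\}$ has Gaussian measure $1-\alpha_j\ge3/4$. A shift by $h$ with $\|h\|\le1$ changes Gaussian measure by at most $(2\pi)^{-1/2}<1/2$. Thus $H$ meets $H+h$, and $f(h)\le32$.

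Iterating (A.5) gives $f(h)\le C(1+\|h\|^3)$ for all $h$, so $N$ is finite. It also gives $f(g)\le C\{1+\operatorname{dist}(g,H)^3\}$. By the Gaussian isoperimetric inequality (Borell, 1975), for $x>0$,
$$\Pr\{\operatorname{dist}(g,H)>x\}\le1-\Phi\{\Phi^{-1}(1-\alpha_j)+x\}\le\alpha_je^{-x^2/2}.$$
Hence $E\{Z_j^2\,1(Z_j>4)\}\le C\alpha_j$. Since $|x-1|\le4\ell(x,1)$ on $[0,4]$, we conclude that
$$\Big\|\max_{0\le j\le m}|Z_j-1|\Big\|_2\le C\gamma.\tag{A.6}$$
In particular, $|N(v)-1|\le C\gamma$ and $|N(2v)-2|\le C\gamma$.

*Step 2: proof of (a).* Define
$$\beta(x,y)=2\psi(x)+2\psi(y)-\psi(x+y)-\psi(x-y).$$
Apply (A.3) to the set $\{0,x,x+x'\}+\{0,y\}$, which has at most six points. Put $e(z)=\phi(z+y)-\phi(z)$ and $\Psi=\psi(x)+\psi(x')+\psi(y)$. Expanding in squared distances and using (A.5), we find that
$$\big|\,\|e(z)-e(z')\|^2-\beta(z-z',y)\big|\le C\eta\Psi\qquad\text{for }z,z'\in\{0,x,x+x'\}.$$
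Therefore
$$-C\eta\Psi\le\beta(x+x',y)\le2\beta(x,y)+2\beta(x',y)+C\eta\Psi.\tag{A.7}$$

Let $B(w,w')=N(w)+N(w')-N(w+w')$. This equals $E\beta(G_w,G_{w'})/2$ for independent $G_w$ and $G_{w'}$. For $w\le v$, write $G_w=x+x'$ with $x,x'=G_w/2\pm G_{v-w/4}$, where the last vector is independent of the others. Both $x$ and $x'$ have the law of $G_v$, so $N(w)\le8N(v)$ by (A.5). Taking expectations in (A.7), and then using the symmetry of $B$ to repeat the step, we obtain
$$-C\eta\le B(w,w')\le4B(v,w')+C\eta\le16B(v,v)+C\eta.$$
By Step 1, $B(v,v)=2N(v)-N(2v)\le C\gamma$.

*Step 3: proof of (b).* For $1\le j\le m$, let $\Lambda_j$ be the likelihood ratio of $G_{v+\theta v/2}$ to $G_v$, evaluated at $y_{2j-1}-y_{2j}$. Then
$$E\Lambda_j^2=\prod_t(1-\theta_t^2/4)^{-1/2}\le e^{k/4}\le m,$$
so $\|m^{-1}\sum_j\Lambda_j\|_2^2\le2$. By the Cauchy–Schwarz inequality and (A.6),
$$|N(v+\theta v/2)-1|=\Big|E\,\frac1m\sum_{j=1}^m\Lambda_j(Z_j-1)\Big|\le C\gamma.$$
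Part (a) gives $N(\theta v/2)\le C\gamma$, and then $N(\theta v)\le C\gamma$. Finally, divide $\psi$ by $N(v)\in[1/2,2]$. ∎

### A4. Reduction to Deterministic Radii

Let $\hat a,\hat b,\hat b_0,\hat\Delta,\hat\Delta_0$ be the quantities of Section 4 computed from the realized radii.

**Lemma 3.** *With probability at least $1/2$, both $\hat\Delta\ge c\Delta$ and $\hat\Delta_0\ge c\Delta_0$.*

*Proof.* Let $h$ be one of $a,b,b_0$. Then $\hat h(s)$ is nondecreasing in $s$, with mean $h(s)$ and variance at most $h(s)$. Put $K=108$, $I_0=\{s:h(s)<K\}$, and $I_l=\{s:2^{l-1}K\le h(s)<2^lK\}$ for $l\ge1$. For $s\in I_l$, Chebyshev's inequality gives
$$\Pr\{\hat h(s)>2^{l+1}K\}\le\frac1{2^lK}\quad(l\ge0),\qquad \Pr\{\hat h(s)<2^{l-2}K\}\le\frac{16}{2^lK}\quad(l\ge1).$$
These events are nested in $s$, so the same bounds hold for their unions over $I_l$. With probability at least $1-54/K=1/2$, all three functions therefore satisfy $h/4-K\le\hat h\le4h+2K$ for every $s$.

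Since $k\ge1$ and $\Delta\le2$, this implies $k+\hat b\ge c(k+b)$ and $\hat a\le C(k+b)/\Delta$. Hence $\hat\Delta\ge c\Delta$. The argument for $\Delta_0$ is the same. ∎

The matrix $\Sigma_*$ does not depend on the radii. By conditioning on them and applying Lemma 3, it suffices to prove the lower bounds for $\gamma$ with deterministic $v$. Since $\Delta_0\le\Delta\le2$ and $k\le n$, we may also assume that $\gamma$ is small enough for Lemma 2.

### A5. Proof of Theorem 2

The idea is to express a small multiple of $v$ as a difference of rearranged vectors, plus a remainder with few nonzero coordinates. Similar decompositions appear in the theory of symmetric linear functionals (Figiel and Kalton, 2002).

Order the coordinates so that $v_1\ge\dots\ge v_n$, and set $v_t=0$ for $t>n$. Let $t_0=\lfloor k\rfloor$ and $J=\lceil6/\Delta_0\rceil$. Then $k\le2t_0$ and $J\le8/\Delta_0$. Define $x_t=0$ for $t<t_0$, and
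$$x_t=\frac1J\sum_{l\ge0}\ \sum_{2^lt\le i<2^l(t+1)}v_i\qquad(t\ge t_0).$$
Then $x_t=v_t/J+x_{2t}+x_{2t+1}$ for $t\ge t_0$. For $t_0\le t\le n$, monotonicity and $b_0(1/v_t)\le t$ give
$$Jx_t\le\sum_{l\ge0}2^lv_{2^lt}\le v_t+\frac2t\sum_{i>t}v_i\le\frac{2v_t}{t}\,a(1/v_t)\le\frac{2v_t(k+t)}{t\Delta_0}\le\frac{6v_t}{\Delta_0}.$$
Hence $x=(x_1,\dots,x_n)$ satisfies $0\le x\le v$.

Let $\tilde v$, $x'$ and $x''$ be the vectors in $\mathbb R^n$ that vanish for $t<t_0$ and otherwise have coordinates $v_t$, $x_{2t}$ and $x_{2t+1}$. Since $x=\tilde v/J+x'+x''$, Lemma 2(a) gives
$$N(x)\ge N(\tilde v/J)+N(x')+N(x'')-C\gamma.$$
Now split $x$ into its restrictions to $[t_0,2t_0)$, to the even indices $t\ge2t_0$, and to the odd indices $t>2t_0$. The first piece has at most $k$ nonzero coordinates, so Lemma 2(b) applies to it. The other two are permutations of $x'$ and $x''$. Thus
$$N(x)\le N(x')+N(x'')+C\gamma.$$
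Comparing the two inequalities yields $N(\tilde v/J)\le C\gamma$.

Applying Lemma 2(a) $J$ times, and Lemma 2(b) to $v-\tilde v$, we get
$$1=N(v)\le N(v-\tilde v)+JN(\tilde v/J)+CJ\gamma\le CJ\gamma.$$
Therefore $\gamma\ge c\Delta_0$.

Finally, let $J'=\lceil\sqrt{n/k}\rceil$. Lemma 2(b) gives $N(v/J')\le C\gamma$, and Lemma 2(a) then gives $1\le CJ'\gamma$. Hence $\gamma\ge c\sqrt{k/n}$. ∎

### A6. Proof of the Lower Bound in Theorem 1

*Step 1: representation of $N$.* Here $\eta=0$ and $P=\infty$, so (A.3) says that $\psi$ is conditionally negative definite. By Schoenberg (1938), $e^{-\psi/l}$ is positive definite for each integer $l\ge1$. A measurable positive definite function on $\mathbb R^n$ agrees almost everywhere with a continuous one (Riesz's theorem; see Sasvári, 1994). Call that function $f_l$.

Then $f_l^l=f_1$ and $0<f_1(0)\le1$, so $f_1/f_1(0)$ is a real infinitely divisible characteristic function. By the Lévy–Khintchine formula, $\psi$ is almost everywhere the sum of a nonnegative constant, a nonnegative quadratic form, and a positive mixture of functions $1-\cos\langle\omega,x\rangle$. Taking Gaussian expectations gives, for $w\in(0,\infty)^n$,
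$$N(w)=\kappa+\langle\alpha,w\rangle+\int(1-e^{-\langle z,w\rangle})\,\Pi(dz),\tag{A.8}$$
where $\kappa\ge0$, $\alpha\in[0,\infty)^n$, and $\Pi$ is a positive measure on $[0,\infty)^n$.

*Step 2: choice of $\theta$.* For deterministic radii, $b$ increases continuously from $0$ and reaches $n$. Choose $s_*$ with $b(s_*)=k$, and set $\theta_t=\min(s_*v_t,1)>0$. Then $\sum_t\theta_t^2=k$. We claim that for every $s\ge0$, with $m_t=\min(sv_t,1)$,
$$\sum_tm_t(m_t+\theta_t)\ge\frac\Delta2\sum_tm_t.\tag{A.9}$$
If $s\ge s_*$, this follows from $2b(s)\ge k+b(s)\ge\Delta a(s)$. If $s<s_*$, both $\theta_t$ and $m_t/\theta_t$ are nondecreasing functions of $v_t$. Chebyshev's association inequality with weights $\theta_t$ then gives
$$\sum_t\theta_tm_t\ge\frac{\sum_t\theta_t^2}{\sum_t\theta_t}\sum_tm_t=\frac{k+b(s_*)}{2a(s_*)}\sum_tm_t.$$
This proves (A.9). Dividing by $s$ and letting $s\to0$ also gives
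$$\sum_t\theta_tv_t\ge\frac\Delta2\sum_tv_t.\tag{A.10}$$

*Step 3: averaging over permutations.* Fix $z\in[0,\infty)^n$, and let $\pi$ be a uniformly random permutation. Put
$$\rho=\sum_tz_tv_{\pi(t)},\qquad\rho'=\sum_tz_t\theta_{\pi(t)}v_{\pi(t)},\qquad Q_t=\min(z_tv_{\pi(t)},1).$$
Let $W=\sum_tW_t$, where $W_t=Q_t(Q_t+\theta_{\pi(t)})/2\in[0,1]$. Applying (A.9) with $s=z_t$ for each $t$ gives $EW\ge(\Delta/4)E\sum_tQ_t$.

For $t\ne t'$, we have $E(W_tW_{t'})\le\frac n{n-1}EW_t\,EW_{t'}$. Hence $EW^2\le EW+2(EW)^2$. For $z\neq0$, the Cauchy–Schwarz inequality gives
$$E\min(W,1)\ge E\frac W{1+W}\ge\frac{(EW)^2}{EW+EW^2}\ge\frac14\min(EW,1)\ge\frac\Delta{16}E\min(\rho,1).$$
The last step uses $\min(\rho,1)=\min(\sum_tQ_t,1)$.

Now $W\le\rho^2+\rho'$, and $\min(x,1)/2\le1-e^{-x}\le\min(x,1)$ for $x\ge0$. Therefore, for every $z$,
$$E\{(1-e^{-\rho})^2+1-e^{-\rho'}\}\ge\frac\Delta{64}E(1-e^{-\rho}).\tag{A.11}$$

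*Step 4: conclusion.* Since $N$ is permutation invariant, we may average (A.8) over $\pi$. With $\bar\alpha=n^{-1}\sum_t\alpha_t$, inequalities (A.10) and (A.11) give
$$2N(v)-N(2v)+N(\theta v)=2\kappa+\bar\alpha\sum_t\theta_tv_t+\int E\{(1-e^{-\rho})^2+1-e^{-\rho'}\}\,\Pi(dz)\ \ge\ \frac\Delta{64}N(v).$$
By Lemma 2, the left side is at most $C\gamma$ and $N(v)=1$. Hence $\delta=\gamma\ge c\Delta$. ∎

### A7. Proofs of (4.1) and the Corollaries

*Proof of (4.1).* The first two inequalities follow from $a\le n$ and $b_0\le b$. Letting $s\to\infty$ gives $\Delta\le1+k/n\le2$. Suppose that $k+b_0(s)=r^2a(s)$ with $r\le1$. Then $b(rs)\le r^2a(s)+b_0(s)$ and $a(rs)\ge ra(s)$, so $\Delta\le2r$. ∎

*Proof of Corollary 1.* (i) Let $H(x)$ denote the ratio in (4.2). Then
$$\Delta_0=\inf_{x>0}\Big\{H(x)+\frac{k/n}{E\min(V/x,1)}\Big\}.$$
If (4.2) holds, then $\Delta_0\to0$, and (4.1) and Theorem 1 give consistency. If it fails, then $V$ is unbounded. Since $H(x)\ge\Pr(V>x)$, the function $H$ is then bounded away from zero on $(0,\infty)$, and Theorem 2 applies.

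(ii) If $EV^2<\infty$, the choice $s=\sqrt{k/n}$ gives $\Delta=O(\sqrt{k/n})$. Conversely, suppose that $\{k+b(s_n)\}/a(s_n)=O(\sqrt{k/n})$. Since $a^2\le nb$, we have $a(s_n)/n\to0$, and so $s_n\to0$. Since $k+b\ge2\sqrt{kb}$, the variables $W_n=\min(V,1/s_n)$ satisfy $EW_n^2\le K(EW_n)^2$ for some $K$.

The Paley–Zygmund inequality gives $\Pr(V\ge EW_n/2)\ge1/(4K)$. Thus $EW_n$ is bounded, and so is $EW_n^2$. Fatou's lemma gives $EV^2<\infty$. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* Here $V=\nu/\chi^2_\nu$, so $\Pr(V>x)\asymp\min(1,x^{-\nu/2})$. The ratios defining $\Delta$ and $\Delta_0$ are of constant order for $s\ge1$. For $s\le1$, we have $b_0(s)/n\asymp s^{\nu/2}$ and
$$\frac{a(s)}n\asymp\begin{cases}s^{\nu/2},&\nu<2,\\ s\log(e/s),&\nu=2,\\ s,&\nu>2,\end{cases}\qquad
\frac{b(s)}n\asymp\begin{cases}s^{\nu/2},&\nu<4,\\ s^2\log(e/s),&\nu=4,\\ s^2,&\nu>4.\end{cases}$$
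Minimizing over $s$ gives $\Delta\asymp r_\nu$. For $\nu<4$ we also have $\Delta_0\asymp\Delta$, and for $\nu>4$ we have $\Delta\asymp\sqrt{k/n}$. The claims follow from Theorems 1 and 2 and the inequality $R^*(P,\eta)\le R^*(\infty,0)$. ∎
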